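\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nuc}{\mathrm{nuc}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Acceleration without Adaptive Smoothness:\\ A Sharp Threshold and a Black-Box Substitute for Area Convexity}
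\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\ell_\infty$ and spectral geometry, adaptive optimizers accelerate under adaptive smoothness, which can exceed the standard smoothness $L$ by a factor of the dimension. Under standard smoothness alone, no method accelerates. We locate the boundary between these two facts for convex losses whose Hessian changes by at most a factor of two over distance $r$, such as softmax and cross-entropy losses. On a domain of diameter $D$, an adaptive method using three gradients per step has error $\tilde O(LD^2/T^2)$ once $T$ exceeds $\tilde O(D/r)$. The rate does not involve the adaptive smoothness, the radius $r$, or the third derivative. Both the rate and the threshold are optimal up to logarithms: below the threshold, even higher-order methods have error $\tilde\Omega(LD^2/T)$. The method subtracts from the loss a compensator that cancels the second-order term of the descent lemma. For linear models this mechanism needs no assumption on the Hessian. In particular, it solves $\ell_\infty$ regression and its semidefinite analogue with $\tilde O(1/\epsilon)$ products with the data matrix and its transpose. Area convexity reaches this count for $\ell_\infty$ regression by also reading the entries of the matrix.
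\end{abstract}

\section{Introduction}

Sign descent and Muon, like their adaptive relatives Adam and Shampoo, are suited to losses that are smooth in the $\ell_\infty$ or spectral norm. These geometries have a known weakness on convex problems. For an $L$-smooth loss on a ball of diameter $D$, normalized steepest descent (NSD) with weight decay is the Frank--Wolfe method and has error $O(LD^2/T)$ \citep{jaggi,kovalev25}. In high dimension no method improves on this by more than a logarithm \citep{gn}.

\citet{xie} showed that adaptive optimizers with Nesterov momentum reach $\tilde O(\Lambda D^2/T^2)$. Here $\Lambda$ is the \emph{adaptive smoothness}, the least trace of a single preconditioner that dominates the Hessian everywhere. They concluded that acceleration requires this stronger assumption. The assumption is expensive, however. For the softmax of $d$ variables, $\Lambda\ge dL/4$, because the curvature sits on different coordinates at different points. The accelerated bound then beats NSD only after about $d$ steps. This leads to our first question.

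\begin{quote}\textbf{Q1.} \emph{When can an optimizer attain the rate $LD^2/T^2$, with the standard smoothness constant, on a loss whose adaptive smoothness is far larger?}\end{quote}

We answer it in terms of the distance $r$ over which the Hessian changes by at most a factor of two. The best possible error has a sharp transition:
\begin{equation}\label{eq:transition}
\tilde\Theta\Big(\frac{LD^2}{T}\Big)\quad\text{for } T\ll D/r,
\qquad\qquad
\tilde\Theta\Big(\frac{LD^2}{T^2}\Big)\quad\text{for } T\gg D/r,
\end{equation}
where $\ll$ and $\gg$ allow for logarithmic factors. The curvature may move to new coordinates $D/r$ times along the trajectory. This delays the onset of acceleration, but it does not affect the accelerated rate.

There is one well-known precedent. The area convexity method of \citet{sherman} solves box-constrained $\ell_\infty$ regression in $\tilde O(1/\epsilon)$ iterations, which is what acceleration under standard smoothness would give. It does so with a primal--dual regularizer built from the absolute values of the entries of the data matrix.

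\begin{quote}\textbf{Q2.} \emph{Can the speedup of area convexity be obtained from gradients or matrix--vector products alone?}\end{quote}

It can, and the speedup extends to the spectral norm and to every Lipschitz convex loss of a linear model. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:rate} we prove the rate $\tilde O(LD^2/T^2+\sigma D/\sqrt T)$ for $T\gg D/r$, where $\sigma^2$ is the adaptive variance (Theorem~\ref{thm:main}). This is the accelerated rate of \citet{xie} with $L$ in place of $\Lambda$.
\item In Section~\ref{sec:tech} we isolate the main tool, a descent lemma with no second-order term (Lemma~\ref{lem:descent}).
\item In Section~\ref{sec:lower} we prove both lower bounds in \eqref{eq:transition} for randomized algorithms (Theorem~\ref{thm:lower}).
\item In Section~\ref{sec:linear} we treat losses $\phi(\cA x)$ when the linear map $\cA$ is available only through products. The error is $\tilde O(1/T)$ for Lipschitz $\phi$ and $\tilde O(1/T^2)$ for smooth $\phi$, with no condition on the Hessian (Theorem~\ref{thm:linear}).
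\end{itemize}

\subsection{Notations}
Let $\cS^n$ denote the symmetric $n\times n$ matrices, with $\ip{g}{x}=\Tr(gx)$ and spectral norm $\|\cdot\|$. Parameters lie in a linear subspace $\cV\subseteq\cS^n$, and $\|\cdot\|_*$ is the dual norm on $\cV$. Diagonal matrices give the $\ell_\infty$ norm. The matrices $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ give the spectral norm of a rectangular $X$, and block-diagonal matrices give the maximum of such norms over layers. For $H\succeq0$ in $\cS^n$ we write
\[
\|x\|_H^2=\Tr(Hx^2)\le\Tr(H)\,\|x\|^2 .
\]
For $H\succ0$, the dual of this Euclidean norm on $\cV$ is $\|\cdot\|_{H,*}$.

The domain $\cX\subseteq\cV$ is compact and convex with diameter at most $D$. The loss $f:\cV\to\R$ is convex, $x^*$ minimizes it over $\cX$, and $f^*=f(x^*)$. We call $f$ \emph{$L$-smooth} if $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of logarithms of $n$, $T$ and the other problem parameters.

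\section{From Softmax to Hessian Stability}

\subsection{Softmax is smooth, but not adaptively smooth}\label{sec:softmax}
For $\|a_j\|_*\le1$ and a temperature $\mu>0$, consider
\begin{equation}\label{eq:softmax}
f(x)=\mu\log\sum_{j=1}^m e^{(\ip{a_j}{x}-b_j)/\mu},
\qquad
\nabla^2f(x)[v,v]=\frac1\mu\min_{c\in\R}\sum_{j=1}^m p_j(x)\big(\ip{a_j}{v}-c\big)^2,
\end{equation}
where $p(x)$ is the vector of softmax probabilities. This loss is $1/\mu$-smooth. Its adaptive smoothness is
\[
\Lambda=\min\big\{\Tr H:\ H\succeq0,\ \nabla^2f(x)[v,v]\le\|v\|_H^2\text{ for all }x,v\big\}.
\]
Take the $\ell_\infty$ norm on $\R^d$ with $a_j=e_j$ and $b_j=0$. At the point $\mu\log(d-1)\,e_i$ we have $p_i=1/2$, so the $i$-th diagonal entry of the Hessian is $1/(4\mu)$. Hence $\Lambda\ge d/(4\mu)$.

To minimize $\max_j(\ip{a_j}{x}-b_j)$ over the unit cube to accuracy $\epsilon$, one takes $\mu\asymp\epsilon/\log m$. The guarantee for NSD is then $\tilde O(\epsilon^{-2})$ steps, and the guarantee under adaptive smoothness is $\tilde O(\sqrt d/\epsilon)$ steps. The rate $LD^2/T^2$ would give $\tilde O(1/\epsilon)$.

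\subsection{Stable losses}
No single preconditioner fits the softmax everywhere, but its Hessian changes gradually in relative terms.

\begin{definition}[Hessian stability, \citealp{ksj,ball}]\label{def:stable}
A convex $C^2$ function $f$ is \emph{$r$-stable} if $\nabla^2f(x+v)\preceq2\nabla^2f(x)$ for all $x$ and all $\|v\|\le r$.
\end{definition}

By symmetry, stability also gives $\nabla^2f(x+v)\succeq\frac12\nabla^2f(x)$. The loss \eqref{eq:softmax} is $(\mu/3)$-stable, since $p_j(x+v)\le e^{2\|v\|/\mu}p_j(x)$. Convex quadratics are stable for every $r$, and sums of $r$-stable functions are $r$-stable. So the class contains the logistic and cross-entropy losses of linear models with bounded features. It also contains every quasi-self-concordant loss \citep{bach}: the bound $|\nabla^3f[u,u,v]|\le M\|v\|\,\nabla^2f[u,u]$ gives $r=(\log2)/M$.

Stability is the usual assumption behind box-constrained Newton methods, which solve $\tilde O(D/r)$ quadratic programs involving the full Hessian \citep{cmtv}. We will use only gradients.

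\section{Acceleration under Standard Smoothness}

\subsection{An adaptive optimizer with compensated gradients}
For $w\in\cV$, define the \emph{compensated loss}
\begin{equation}\label{eq:F}
F_w(x)=2f(x)-\tfrac12f(x+w)-\tfrac12f(x-w).
\end{equation}
For small $w$ this is close to $f(x)-\frac12\nabla^2f(x)[w,w]$. Algorithm~\ref{alg} is an accelerated adaptive method that follows the gradient of $F_{w_t}$, where $w_t$ is a sum of its own past steps with random signs. We write $\hat\nabla f$ for a call to a possibly stochastic gradient oracle.

\begin{algorithm}[ht]
\caption{Accelerated Adaptive Algorithm with Compensation}\label{alg}
\begin{algorithmic}
\State \textbf{Hyperparameters:} total steps $T$, diameter $D$, gradient scale $G>0$, tolerance $\delta\in(0,1)$
\State \textbf{Input:} $x_0=z_0\in\cX$
\State $\gamma\gets1-\delta^{1/T}$,\quad $A_t\gets(1-\gamma)^{-t}$,\quad $\alpha_t\gets\gamma A_{t+1}$,\quad $H_0\gets\frac{G}{nD}I$,\quad $w_0\gets0$
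\For{$t=0,1,\ldots,T-1$}
\State $y_t\gets(1-\gamma)x_t+\gamma z_t$
\State $g_t\gets2\hat\nabla f(y_t)-\frac12\hat\nabla f(y_t+w_t)-\frac12\hat\nabla f(y_t-w_t)$
\State $z_{t+1}\gets\argmin_{z\in\cX}\ \alpha_t\ip{g_t}{z}+\frac12\|z-z_t\|_{H_t}^2$,\qquad $\Delta_t\gets z_{t+1}-z_t$
\State $H_{t+1}\gets H_t+D^{-2}H_t^{1/2}\Delta_t^2H_t^{1/2}$
\State $x_{t+1}\gets y_t+\gamma\Delta_t$
\State $w_{t+1}\gets w_t+3\gamma s_t\Delta_t$, where $s_t$ is a fresh uniform sign
\EndFor
\State \Return $x_T$
\end{algorithmic}
\end{algorithm}

On a box in $\ell_\infty$ geometry, $H_t$ is diagonal, the update of $z_t$ is a coordinatewise clipping, and a step takes linear time apart from the gradients. For a rectangular parameter matrix, $H_t$ consists of a left and a right preconditioner. The update of $z_t$ is then a projection onto $\cX$, which does not involve $f$.

\subsection{Convergence rate}\label{sec:rate}
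We allow gradient noise of bounded adaptive variance, following \citet{xie}. Exact gradients correspond to $\sigma=0$.

\begin{assumption}\label{ass:noise}
There is a matrix $\bar H\succ0$ with $\Tr\bar H\le1$, unknown to the algorithm, such that, conditionally on the past, the error $\xi$ of each oracle call satisfies $\E\xi=0$ and $\E\|\xi\|_{\bar H,*}^2\le\sigma^2$.
\end{assumption}

From here on we write $\ell=4+\log(n/\delta^2)$.

\begin{theorem}\label{thm:main}
Let $f$ be convex, $L$-smooth and $r$-stable with $r\le D$, and let Assumption~\ref{ass:noise} hold. Run Algorithm~\ref{alg} with $G\ge\|\nabla f(x_0)\|_*+2LD+3\sigma$. If $T\ge2\ell^{5/2}D/r$, then
\[
\E f(x_T)-f^*\le\frac{\ell^5LD^2}{T^2}+\frac{2\ell^{3/2}\sigma D}{\sqrt T}+4\delta GD .
\]
In particular, with exact gradients and $\delta=\epsilon/(8GD)$, the expected error is at most $\epsilon$ after
\[
\tilde O\Big(\frac Dr+\sqrt{\frac{LD^2}{\epsilon}}\Big)\quad\text{gradient evaluations.}
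\]
\end{theorem}

The condition $r\le D$ can always be met by decreasing $r$. The algorithm does not use $r$. It uses $L$ and $\sigma$ only through the upper bound $G$, and overestimating $G$ costs only logarithms. For the problem in Section~\ref{sec:softmax}, both terms of the complexity are $\tilde O(1/\epsilon)$. So gradients of the softmax alone suffice to match the iteration count of area convexity, up to logarithms.

\subsection{Technical Contribution: A Descent Lemma with No Second-Order Term}\label{sec:tech}
Without compensation, step $t$ of an accelerated method loses about $\frac12\gamma^2\nabla^2f(y_t)[\Delta_t,\Delta_t]$. The preconditioner controls the sum of the squared steps, whatever the loss is.

\begin{lemma}\label{lem:qv}
Let $z_t$ and $H_t$ be generated as in Algorithm~\ref{alg} from any sequence $g_t$. For $k\le T$ let $\kappa_k=n\big(1+\sum_{t<k}\alpha_t\|g_t\|_*/G\big)$. Then
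\[
\sum_{t<k}\alpha_t\ip{g_t}{z_{t+1}-x^*}\le\frac{GD}2
\qquad\text{and}\qquad
\sum_{t<k}\Delta_t^2\preceq\frac{D^2}4(4+\log\kappa_k)^2I .
\]
\end{lemma}

This bounds the total loss when all steps are measured by the same Hessian, or by the same majorant, which is the role of adaptive smoothness. It is not enough when the curvature keeps moving to the coordinates that are about to be updated. The next lemma removes this difficulty.

\begin{lemma}\label{lem:descent}
Let $f$ be convex, $L$-smooth and $r$-stable, and let $\|w\|\le r$. Then $F_w$ is convex and $f-\frac L2\|w\|^2\le F_w\le f$. If $\|w\|+3\|v\|\le r$ and $s$ is a uniform sign, then for every $y$,
\begin{equation}\label{eq:descent}
\E_s\,F_{w+3sv}(y+v)\le F_w(y)+\ip{\nabla F_w(y)}{v}.
\end{equation}
\end{lemma}

Convexity bounds $F_w$ from below by its tangent plane, and \eqref{eq:descent} bounds the updated function from above by the same plane. The analysis can therefore proceed as if the loss were linear. The second-order terms accumulate in $w_t$, and they are paid for once, at the last iterate, through $f\le F_{w_T}+\frac L2\|w_T\|^2$. Only the curvature near that one point is involved, and standard smoothness controls it.

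Lemma~\ref{lem:qv} and the random signs give $\|w_t\|=\tilde O(D/T)$. This one estimate explains both halves of Theorem~\ref{thm:main}. The requirement $\|w_t\|\le r$ is the threshold, and $L\|w_T\|^2$ is the rate. The proofs are in Appendices~\ref{app:aux} and~\ref{app:main}.

\subsection{Matching lower bounds}\label{sec:lower}
An oracle is \emph{local} if its answer at $x$ is the same for any two functions that agree near $x$. Oracles that return derivatives of any order are local.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d=1000T$ and $\cX=[-D/2,D/2]^d$ with the $\ell_\infty$ norm. Consider any randomized algorithm that makes $T$ queries and outputs $\hat x\in\cX$.
\begin{enumerate}
\item[(a)] If the oracle is local and $T\log(2T)\le cD/r$, then there is a convex, $L$-smooth, $r$-stable $f$ with
$\E f(\hat x)-f^*\ge cLD^2/(T\log(2T))$.
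\item[(b)] If the oracle returns values and gradients, then there is a convex $L$-smooth quadratic $f$ with
$\E f(\hat x)-f^*\ge cLD^2/(T^2\log(2T))$.
\end{enumerate}
In both cases $\|\nabla f(0)\|_1\le LD$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The bounds transfer to the spectral ball by letting $f$ depend only on the diagonal. Together with Theorem~\ref{thm:main} and the Frank--Wolfe rate, they give \eqref{eq:transition}. Equivalently, for $\epsilon\le LD^2$ the gradient complexity of $L$-smooth, $r$-stable convex losses in high dimension is
\[
\tilde\Theta\Big(\min\Big\{\frac{LD^2}\epsilon,\ \frac Dr+\sqrt{\frac{LD^2}\epsilon}\Big\}\Big).
\]

\begin{remark}[A Lipschitz Hessian cannot replace stability]\label{rem:lip}
With an $L_2$-Lipschitz Hessian in $\ell_\infty$ geometry, the worst-case error is $\tilde\Omega(L_2D^3/T^2)$ \citep{cgm}. This remains true among $L$-smooth losses when $T\ge L_2D/L$; see the end of Appendix~\ref{app:lowera}. The softmax has $L_2\asymp L/r$. Any guarantee stated in terms of $L$ and $L_2$ is therefore worse than Theorem~\ref{thm:main} by a factor of $D/r$, up to logarithms. For the problem in Section~\ref{sec:softmax}, it can give no better than $\epsilon^{-3/2}$ steps.
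\end{remark}

\section{Benefit of Compensation for Linear Models}\label{sec:linear}
Stability was needed to build a convex compensated loss out of an unknown function. If the loss is a known function of an unknown linear map, a compensated loss can be built directly.

Let $\cA:\cV\to\cS^m$ be linear with $\|\cA x\|\le\|x\|$, and let $\phi:\cS^m\to\R$ be a known convex function. Both spaces carry the spectral norm, so vector-valued models with the $\ell_\infty$ norm are the diagonal case. We count \emph{products}, meaning evaluations of $\cA$ or its adjoint $\cA^*$.

\begin{theorem}\label{thm:linear}
There are deterministic algorithms with the following guarantees.
\begin{enumerate}
\item[(a)] Let $f(x)=\ip bx+\phi(\cA x)$ with $\phi$ $K$-Lipschitz, and let $G=\|b\|_*+2K$. For any $T\ge1$ and $\delta\in(0,1)$, a total of $3T$ products yields $x_T\in\cX$ with
\[
f(x_T)-f^*\le\frac{\ell^2(\ell+\log(2m))\,KD}{T}+2\delta GD .
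\]
\item[(b)] Let $f(x)=\phi(\cA x)$ with $\phi$ $L$-smooth. Then $\tilde O(1+\sqrt{LD^2/\epsilon})$ products yield error at most $\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:linear}. The algorithm in (a) is Algorithm~\ref{alg} with a different compensated loss. Each step solves an entropy-regularized problem that involves $\phi$ but not $\cA$. In the following three examples its solution is a softmax.

\paragraph{$\ell_\infty$ regression.} If the rows of $A\in\R^{m\times d}$ have $\ell_1$ norm at most one, then $\min_{\|x\|_\infty\le1}\|Ax-y\|_\infty$ is solved to accuracy $\epsilon$ by $\tilde O(1/\epsilon)$ products with $A$ and $A^\top$, with $O(m+d)$ further operations per product. Area convexity also needs products with the entrywise absolute value $|A|$. Those need not be cheap when $A$ is given implicitly, for example as a product of matrices.

\paragraph{Eigenvalue minimization.} The problem $\min_{\|x\|_\infty\le1}\lambda_{\max}(\sum_{i\le d}x_iB_i-B_0)$ takes $\tilde O(\|\cA\|/\epsilon)$ steps, where $\|\cA\|=\max_{\|x\|_\infty\le1}\|\sum_ix_iB_i\|$. The area-convex method of \citet{jt} has $\|\sum_i|B_i|\|$ in place of $\|\cA\|$, with $|B|=(B^2)^{1/2}$. That quantity is never smaller. For $B_i=e_0e_i^\top+e_ie_0^\top$ it equals $d$, while $\|\cA\|=\sqrt d$.

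\paragraph{Margin maximization.} The largest multiclass margin of a linear classifier with entrywise or spectral norm at most one is approached at rate $\tilde O(1/T)$. The rate proved for NSD in these norms is $\tilde O(1/\sqrt T)$ \citep{fan}.

\section{Related Work}

\paragraph{Adaptive optimizers.} Adaptive smoothness was introduced by \citet{xiestructured}. Accelerated rates in terms of it appear in \citet{xie} and \citet{kovalev26}, and for diagonal preconditioners in \citet{env}. The rule that grows the preconditioner multiplicatively with the movement of the iterates is due to \citet{env}. Without $w_t$, Algorithm~\ref{alg} is a matrix version of their accelerated method with a constant momentum parameter. The second bound of Lemma~\ref{lem:qv} is a variant of the matrix inequality of \citet{xie}, and our proof uses their integral representation.

\paragraph{Non-Euclidean acceleration.} The $\ell_\infty$ barrier of \citet{gn} was extended to randomized methods by \citet{dg} and to higher-order smoothness by \citet{cgm}. For $\ell_\infty$ regression it was circumvented, using the entries of the matrix, by \citet{sherman}, \citet{st} and \citet{jt}. \citet{mbgm} obtain fast rates on $\ell_p$ balls with $p<2$ from bounds on the movement of the iterates. Theorem~\ref{thm:lower}(a) adapts the smoothed maximum of \citet{gn} so that its Hessian is stable. Part (b) uses the Wishart technique of \citet{bhsw}.

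\paragraph{Second-order corrections.} Subtracting accumulated squares inside exponential weights is a known device in online learning \citep{hk}. The correction in Appendix~\ref{app:linear} is that of \citet{sl}. Following a randomly signed copy of a sequence, with a potential that is concave along joint moves, goes back to \citet{burkholder} and was made algorithmic by \citet{zigzag}. What is new in Lemma~\ref{lem:descent} is that three evaluations of an unknown stable loss form such a potential, and that this potential is convex in $x$.

\section{Conclusion}
For stable convex losses in $\ell_\infty$ and spectral geometry, the standard smoothness determines the optimal rate, and the stability radius determines when acceleration begins. For linear models with a known outer loss, acceleration needs no condition on the Hessian. We have not optimized the logarithmic factors, which include powers of $\log n$, and our results do not cover nonconvex losses. We do not know whether a Lipschitz derivative of order $p\ge3$ can replace stability and give the rate $\tilde O(LD^2/T^2+L_pD^{p+1}/T^p)$.

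\appendix

\section{Auxiliary Results}\label{app:aux}
The parameters of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:params}
A_0=1,\qquad A_T=1/\delta,\qquad \alpha_t=A_{t+1}-A_t,\qquad \gamma\le\frac{\log(1/\delta)}T\le\frac\ell{2T}.
\end{equation}
Since $x_{t+1}=(1-\gamma)x_t+\gamma z_{t+1}$, the points $x_t,y_t,z_t$ lie in $\cX$, and $\|\Delta_t\|\le D$.

\begin{lemma}\label{lem:coupling}
For any differentiable convex $F$,
\[
F(y_t)+\ip{\nabla F(y_t)}{\gamma\Delta_t}\le(1-\gamma)F(x_t)+\gamma F(x^*)+\gamma\ip{\nabla F(y_t)}{z_{t+1}-x^*}.
\]
\end{lemma}
\begin{proof}
The left side is the value at $x_{t+1}=(1-\gamma)x_t+\gamma x^*+\gamma(z_{t+1}-x^*)$ of the tangent plane of $F$ at $y_t$. That plane lies below $F$ at $x_t$ and at $x^*$.
\end{proof}

The next lemma is the standard tail bound for matrix Rademacher sums.

\begin{lemma}\label{lem:tail}
Let $C_0,\ldots,C_{T-1}\in\cS^n$ be random, and let each $s_t$ be a uniform sign independent of $C_0,s_0,\ldots,s_{t-1},C_t$. Then for all $\rho,V>0$,
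\[
\PP\Big(\Big\|\sum_ts_tC_t\Big\|\ge\rho\ \text{ and }\ \sum_tC_t^2\preceq VI\Big)\le2n\,e^{-\rho^2/(2V)}.
\]
If $\sum_tC_t^2\preceq VI$ always holds, then $\E\|\sum_ts_tC_t\|^2\le2V\log(2en)$.
\end{lemma}
\begin{proof}
For fixed symmetric $Z$ and $C$ we have $\E_s\Tr\exp(Z+sC)\le\Tr\exp(Z+C^2/2)$ \citep[Corollary~3.3 and Lemma~4.3]{tropp}. Iterating gives
\[
\E\Tr\exp\Big(\theta\sum_ts_tC_t-\frac{\theta^2}2\sum_tC_t^2\Big)\le n\qquad\text{for all }\theta\in\R .
\]
On the stated event, the trace is at least $e^{\rho^2/(2V)}$ for one of $\theta=\pm\rho/V$. Markov's inequality gives the first claim. Integrating the tail gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:qv}]
The optimality condition for $z_{t+1}$ gives, for every $u\in\cX$,
\begin{equation}\label{eq:prox}
2\alpha_t\ip{g_t}{z_{t+1}-u}\le\|z_t-u\|_{H_t}^2-\|z_{t+1}-u\|_{H_t}^2-\|\Delta_t\|_{H_t}^2 .
\end{equation}
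Let $M_t=H_{t+1}-H_t$. Then $0\preceq M_t\preceq H_t$ and $\Tr M_t=\|\Delta_t\|_{H_t}^2/D^2$. Hence $\|z_{t+1}-u\|_{M_t}^2\le\|\Delta_t\|_{H_t}^2$, and the right side of \eqref{eq:prox} is at most $\|z_t-u\|_{H_t}^2-\|z_{t+1}-u\|_{H_{t+1}}^2$. Summing with $u=x^*$ and using $D^2\Tr H_0=GD$ proves the first claim.

Taking $u=z_t$ in \eqref{eq:prox} gives $\|\Delta_t\|_{H_t}^2\le\alpha_t\|g_t\|_*D$. So $\Tr H_k\le(G+\sum_{t<k}\alpha_t\|g_t\|_*)/D$, and $H_k\preceq\kappa H_0$ with $\kappa=\kappa_k$. We must bound
\[
D^{-2}\sum_{t<k}\Delta_t^2=\sum_{t<k}H_t^{-1/2}M_tH_t^{-1/2}.
\]
The right side is unchanged when all $H_t$ are multiplied by a constant, so assume $H_0=I$.

For $\zeta>0$ let $R_t=(H_t+\zeta I)^{-1}$. The matrix $C=R_t^{1/2}M_tR_t^{1/2}$ satisfies $0\preceq C\preceq I$, so
\[
R_t-R_{t+1}=R_t^{1/2}C(I+C)^{-1}R_t^{1/2}\succeq\tfrac12R_tM_tR_t .
\]
Summing over $t$, we get for every unit vector $v\in\R^n$
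\[
\sum_{t<k}\|M_t^{1/2}R_tv\|_2^2\le2\Big(\frac1{1+\zeta}-\frac1{\kappa+\zeta}\Big)\le2\min\{1,\zeta^{-1},\kappa\zeta^{-2}\}.
\]
Now $H_t^{-1/2}=\frac1\pi\int_0^\infty R_t\,\zeta^{-1/2}\,d\zeta$. By Minkowski's inequality,
\[
\Big(\sum_{t<k}\|M_t^{1/2}H_t^{-1/2}v\|_2^2\Big)^{1/2}
\le\frac{\sqrt2}\pi\int_0^\infty\min\{\zeta^{-1/2},\zeta^{-1},\sqrt\kappa\,\zeta^{-3/2}\}\,d\zeta
=\frac{\sqrt2}\pi(4+\log\kappa).
\]
Since $2/\pi^2<1/4$, the second claim follows.
\end{proof}

\section{Proof for the accelerated algorithm}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Convexity and smoothness give $0\le\frac12f(x+w)+\frac12f(x-w)-f(x)\le\frac L2\|w\|^2$, which is the two-sided bound on $F_w$. By stability, $\nabla^2f(x\pm w)$ lies between $\frac12\nabla^2f(x)$ and $2\nabla^2f(x)$. Therefore
\[
0\preceq\nabla^2F_w(x)\preceq\tfrac32\nabla^2f(x),
\]
and $F_w$ is convex.

Put $x=y+v$ and $q=\nabla^2f(x)[v,v]\ge0$. On the segment from $y$ to $x$ we have $\nabla^2F_w\preceq3\nabla^2f(x)$. Taylor's theorem gives
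\[
F_w(x)\le F_w(y)+\ip{\nabla F_w(y)}v+\tfrac32q .
\]
Next, on the ball $\|u\|\le r$, the function $u\mapsto F_u(x)$ has Hessian
\[
-\tfrac12\nabla^2f(x+u)-\tfrac12\nabla^2f(x-u)\preceq-\tfrac12\nabla^2f(x).
\]
This ball contains $w\pm3v$. Expanding around $u=w$, the linear term averages to zero, so
\[
\E_s\,F_{w+3sv}(x)\le F_w(x)-\tfrac94q .
\]
Adding the two estimates proves \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho=\frac3{\sqrt2}\gamma\ell^{3/2}D$ and $R=\rho+3\gamma D$. By $\ell\ge4$, \eqref{eq:params} and the assumption on $T$,
\begin{equation}\label{eq:R}
R\le\frac52\gamma\ell^{3/2}D\le\frac{5\ell^{5/2}D}{4T}\le r .
\end{equation}
Let $\tau$ be the first $t$ with $\|w_t\|>\rho$, or $T$ if there is none. For $t<\tau$ we have $\|w_t\|+3\|\gamma\Delta_t\|\le R$. In particular $\|w_\tau\|\le R$.

Write $g_t=\bar g_t+\xi_t$ with $\bar g_t=\nabla F_{w_t}(y_t)$, and let $\E_t$ denote conditional expectation at the start of step $t$. Assumption~\ref{ass:noise} and the triangle inequality give $\E_t\xi_t=0$ and $\E_t\|\xi_t\|_{\bar H,*}^2\le9\sigma^2$.

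\paragraph{The vector $w_t$ stays small.}
For $t<\tau$,
\[
\|\bar g_t\|_*\le\|\nabla f(y_t)\|_*+L\|w_t\|\le\|\nabla f(x_0)\|_*+2LD .
\]
Since $\|\xi_t\|_*\le\|\xi_t\|_{\bar H,*}$, it follows that $\E_t\|g_t\|_*\le G$ for $t<\tau$. Thus $\E\kappa_\tau\le nA_T=n/\delta$. By Markov's inequality and Lemma~\ref{lem:qv}, with probability at least $1-\delta$ we have $\sum_{t<\tau}\Delta_t^2\preceq\frac14\ell^2D^2I$. Apply Lemma~\ref{lem:tail} with $C_t=3\gamma\Delta_t\mathbf 1[t<\tau]$ and $V=\frac94\gamma^2\ell^2D^2$. As $\rho^2/(2V)=\ell$,
\begin{equation}\label{eq:fail}
\PP(\tau<T)\le\delta+2ne^{-\ell}\le2\delta .
\end{equation}
The function $\kappa\mapsto(4+\log\kappa)^2$ is increasing and concave on $[1,\infty)$. So Lemma~\ref{lem:qv} and Jensen's inequality also give
\begin{equation}\label{eq:meanqv}
\E\sum_{t<\tau}\|\Delta_t\|_{\bar H}^2\le\tfrac14\ell^2D^2 .
\end{equation}

\paragraph{The compensated loss decreases.}
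Let $e_t=F_{w_t}(x_t)-f^*$. For $t<\tau$, apply \eqref{eq:descent} with $v=\gamma\Delta_t$, which is determined before $s_t$ is drawn. Then apply Lemma~\ref{lem:coupling} to the convex function $F_{w_t}$, and use $F_{w_t}(x^*)\le f^*$. After multiplying by $A_{t+1}$ we obtain
\[
\E_{s_t}[A_{t+1}e_{t+1}]\le A_te_t+\alpha_t\ip{\bar g_t}{z_{t+1}-x^*}.
\]
Sum over $t<\tau$ and substitute $\bar g_t=g_t-\xi_t$. We have $e_0\le GD$ and $\E_t\ip{\xi_t}{z_t-x^*}=0$, so the first bound of Lemma~\ref{lem:qv} gives
\[
\E[A_\tau e_\tau]\le\tfrac32GD-\E\sum_{t<\tau}\alpha_t\ip{\xi_t}{\Delta_t}.
\]
Note that $\sum_t\alpha_t^2\le\alpha_{T-1}A_T=\gamma A_T^2$. By the Cauchy--Schwarz inequality and \eqref{eq:meanqv}, the last term is at most $\frac32A_T\sigma\ell D\sqrt\gamma$.

\paragraph{Returning to $f$.}
By Lemma~\ref{lem:descent}, $0\le f(x_\tau)-f^*\le e_\tau+LR^2/2$. Therefore
\[
A_T\,\E\big[(f(x_T)-f^*)\mathbf 1[\tau=T]\big]\le\E\big[A_\tau(f(x_\tau)-f^*)\big]
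\le\tfrac32GD+A_T\Big(\tfrac32\sigma\ell D\sqrt\gamma+\tfrac12LR^2\Big).
\]
The error never exceeds $GD$, so by \eqref{eq:fail} the event $\tau<T$ contributes at most $2\delta GD$. Dividing by $A_T=1/\delta$ and using \eqref{eq:params} and \eqref{eq:R} proves the theorem.
\end{proof}

\section{Proof for linear models}\label{app:linear}

\subsection{Lipschitz outer loss}
\begin{proof}[Proof of Theorem~\ref{thm:linear}(a)]
A \emph{density matrix} is a positive semidefinite matrix of trace one. We use a representation
\begin{equation}\label{eq:rep}
\phi(Y)=\max_P\ \ip P{\cJ Y}-\psi(P),
\end{equation}
where $P$ ranges over the density matrices of some size $m'\le2m$, the map $\cJ$ is linear with $\|\cJ Y\|\le2K\|Y\|$, and $\psi$ is closed, convex and finite at some density matrix $P\succ0$.

Such a representation always exists. Take $\cJ Y=2K\diag(Y,-Y)$ and $\psi(P)=\phi^*(\cJ^*P)$, where $\phi^*$ is the convex conjugate. Every $p$ in the domain of $\phi^*$ has nuclear norm at most $K$. If $p_\pm$ are its positive and negative parts, then $p=\cJ^*P$ for $P=\diag(p_+,p_-)/(2K)+\theta I$, where $\theta>0$ makes the trace one. For $\phi(Y)=\lambda_{\max}(Y-B_0)$ one may instead take $\cJ$ to be the identity and $\psi(P)=\ip P{B_0}$. This covers the examples of Section~\ref{sec:linear}.

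\paragraph{The compensated loss.}
Let $\mu=2K\gamma\ell D$ and
\[
\Phi(Z)=\max_P\ \ip PZ-\psi(P)-\mu\Tr(P\log P).
\]
The maximizer $P_Z$ is unique, so $\Phi$ is convex and differentiable with gradient $P_Z$. Moreover $P_Z\succ0$, because moving from a singular matrix toward a positive definite one raises the entropy at an infinite rate. Define $Q_0=0$ and
\[
F_t(x)=\ip bx+\Phi(\cJ\cA x-\mu Q_t),\qquad U_t=\frac\gamma\mu\,\cJ\cA\Delta_t,\qquad Q_{t+1}=Q_t+U_t^2 .
\]
Run Algorithm~\ref{alg} with $g_t=\nabla F_t(y_t)$, and without $w_t$. Each step uses three products, and $\|g_t\|_*\le G$. By \eqref{eq:rep},
\begin{equation}\label{eq:sandwich}
f-\mu\|Q_t\|\le F_t\le f+\mu\log(2m).
\end{equation}

\paragraph{The descent inequality.}
Let $\KL(P\|P')=\Tr P(\log P-\log P')$. Adding $\mu\KL(P\|P_Z)$ to the objective that defines $\Phi(Z)$ leaves it concave and does not change its directional derivatives at $P_Z$. So that objective is at most $\Phi(Z)-\mu\KL(P\|P_Z)$ at every $P$. For symmetric $V$, the Gibbs variational principle and the Golden--Thompson inequality $\Tr e^{X+V}\le\Tr(e^Xe^V)$ then give
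\[
\frac{\Phi(Z+\mu V)-\Phi(Z)}\mu\le\max_P\big\{\ip PV-\KL(P\|P_Z)\big\}=\log\Tr e^{\log P_Z+V}\le\log\Tr(P_Ze^V).
\]
Take $Z=\cJ\cA y_t-\mu Q_t$ and $V=U_t-U_t^2$. We have $\|U_t\|\le1/\ell\le1/4$, and $e^{u-u^2}\le1+u$ for $|u|\le1/2$. So the right side is at most $\ip{P_Z}{U_t}$. This says that
\[
F_{t+1}(x_{t+1})\le F_t(y_t)+\ip{g_t}{\gamma\Delta_t}.
\]

\paragraph{Conclusion.}
Let $e_t=F_t(x_t)-f^*-\mu\log(2m)$, so that $e_0\le GD$. Lemma~\ref{lem:coupling} and \eqref{eq:sandwich} give $A_{t+1}e_{t+1}\le A_te_t+\alpha_t\ip{g_t}{z_{t+1}-x^*}$. By Lemma~\ref{lem:qv}, $e_T\le\frac32\delta GD$.

Since $\kappa_T\le n/\delta$, the same lemma gives $\sum_t\Delta_t^2\preceq\frac14\ell^2D^2I$. Let $s_t$ be independent signs, used only in the analysis. Then $Q_T=\E(\sum_ts_tU_t)^2$, and Lemma~\ref{lem:tail} yields
\[
\|Q_T\|\le\E\Big\|\sum_ts_tU_t\Big\|^2\le\frac1{\ell^2D^2}\,\E\Big\|\sum_ts_t\Delta_t\Big\|^2\le\frac{\log(2en)}2\le\ell .
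\]
By \eqref{eq:sandwich}, $f(x_T)-f^*\le\frac32\delta GD+\mu(\ell+\log(2m))$. Finally, $\mu\le K\ell^2D/T$ by \eqref{eq:params}.
\end{proof}

\subsection{Smooth outer loss}
\begin{proof}[Proof of Theorem~\ref{thm:linear}(b)]
A convex function is $L$-smooth exactly when its conjugate is $1/L$-strongly convex in the dual norm. Let $p^*=\nabla\phi(\cA x^*)$. This equivalence and the optimality of $x^*$ give, for $x\in\cX$,
\begin{equation}\label{eq:dualdist}
\|\nabla\phi(\cA x)-p^*\|_\nuc^2\le2L\big(f(x)-f^*-\ip{p^*}{\cA(x-x^*)}\big)\le2L(f(x)-f^*).
\end{equation}

Suppose that $\bar x\in\cX$ has error at most $\eta$. Let $\bar p=\nabla\phi(\cA\bar x)$ and $K=3\sqrt{L\eta}$, and define
\[
\tilde\phi(Y)=\max_{\|p-\bar p\|_\nuc\le K}\ \ip pY-\phi^*(p),\qquad\tilde f=\tilde\phi\circ\cA .
\]
Then $\tilde\phi$ is $L$-smooth, and it is the sum of $\ip{\bar p}\cdot$ and a $K$-Lipschitz convex function. By \eqref{eq:dualdist}, $\|\bar p-p^*\|_\nuc\le\sqrt{2L\eta}<K$. So $\tilde\phi$ and $\phi$ have the same value and gradient at $\cA x^*$, and $x^*$ minimizes $\tilde f$ over $\cX$ with value $f^*$.

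Part (a) finds $x\in\cX$ with $\tilde f(x)-f^*\le\eta/2$ using $\tilde O(1+KD/\eta)=\tilde O(1+\sqrt{LD^2/\eta})$ products. Applying \eqref{eq:dualdist} to $\tilde\phi$ gives
\[
\|\nabla\tilde\phi(\cA x)-\bar p\|_\nuc\le\sqrt{L\eta}+\sqrt{2L\eta}<K .
\]
The constraint in the definition of $\tilde\phi(\cA x)$ is therefore inactive, and $f(x)=\tilde f(x)\le f^*+\eta/2$. Start from $\bar x=x_0$ with $\eta=\|\nabla f(x_0)\|_*D$, and repeat until $\eta\le\epsilon$. There are logarithmically many rounds, and the terms $\sqrt{LD^2/\eta}$ grow geometrically. This gives the stated count.
\end{proof}

\section{Proof for the lower bounds}\label{app:lower}
In both parts we draw a random instance and condition on the internal randomness of the algorithm. Averaging then gives a fixed hard instance. We treat the output $\hat x$ as query number $T+1$. Recall that $d=1000T$.

\subsection{Below the threshold}\label{app:lowera}
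\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
By rescaling, assume $\cX=[-1,1]^d$.

\paragraph{A truncated softmax.}
Let $\nu=d^{-4}$. Put $\varphi(z)=0$ for $z\le0$ and $\varphi(z)=\nu(e^z-1-z-z^2/2)$ for $z>0$. This function is convex and $C^2$, and $\varphi''(z)+\nu=\nu e^{\max(z,0)}$. For $u\in\R^d$ define the convex function
\[
S(u)=\min_{\lambda\in\R}\ \lambda+\sum_i\varphi(u_i-\lambda).
\]
The minimizer $\lambda(u)$ is the unique solution of $\sum_i\varphi'(u_i-\lambda)=1$. It is monotone in $u$ and commutes with adding a constant, so it is $1$-Lipschitz in $\ell_\infty$. Since $\varphi'(5\log d)\ge1$,
\begin{equation}\label{eq:S}
\max_iu_i-5\log d\le\lambda(u)\le S(u)\le\max_iu_i .
\end{equation}
By the implicit function theorem $S$ is $C^2$, and with $\omega_i=\varphi''(u_i-\lambda(u))$,
\[
\nabla^2S(u)[v,v]=\min_{c\in\R}\sum_i\omega_i(v_i-c)^2 .
\]
Because $\varphi''(z)=\varphi'(z)+\nu z$ for $z>0$, we have $\sum_i\omega_i\le1+5d\nu\log d$.

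Let $q_u(v)=\nabla^2S(u)[v,v]+d\nu\|v\|_2^2$. Then $q_u(v)\le2\|v\|_\infty^2$. Suppose $\|u'-u\|_\infty=\beta\le1/10$. The weights at $u'$ satisfy $\omega_i'\le e^{2\beta}\omega_i+(e^{2\beta}-1)\nu$. The optimal $c$ at $u$ has $|c|\le\|v\|_\infty$, so $\sum_i(v_i-c)^2\le4d\|v\|_2^2$. Using this $c$ at $u'$ gives
\begin{equation}\label{eq:q}
q_{u'}(v)\le\big(1+4(e^{2\beta}-1)\big)q_u(v)\le(1+10\beta)\,q_u(v).
\end{equation}

\paragraph{Construction of the loss.}
Let $h=1/(2d)$ and $\mu=1/(20d\log d)$. Draw $(s_i,k_i)$ independently and uniformly from $\{\pm1\}\times\{1,\ldots,d\}$, and set
\[
u_i(x)=s_ix_i-k_ih,\qquad M(x)=\max_iu_i(x),\qquad f(x)=\mu S\big(u(x)/\mu\big)+\frac{d\nu}{2\mu}\|x\|_2^2 .
\]
By the bounds on $q_u$, the function $f$ is $2/\mu$-smooth and $\mu/10$-stable. Also $\|\nabla f(0)\|_1=1$. On $\cX$ the quadratic term is at most $10(\log d)/d<0.1$, so \eqref{eq:S} gives $M-h/2\le f\le M+0.1$. Since $M(-s)\le-1$,
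\begin{equation}\label{eq:gap}
M(\hat x)\ge-\tfrac12\quad\text{implies}\quad f(\hat x)-f^*\ge\tfrac13 .
\end{equation}
By \eqref{eq:S}, an index with $u_i(x)\le M(x)-h$ does not affect $S$ near $x$. So the answer of a local oracle at $x$ is determined by the triples $(i,s_i,k_i)$ with $u_i(x)>M(x)-h$.

\paragraph{A query reveals little.}
Call a triple $(i,s,k)$ a \emph{cell} of coordinate $i$, and call it \emph{true} if $(s,k)=(s_i,k_i)$. To answer a query $x$, visit the cells in decreasing order of their value $sx_i-kh$ until a true cell is met. Then continue through all cells of value greater than $M(x)-h$. A visit is a \emph{probe} if the cell has never been visited and the true cell of its coordinate has not yet been found. The outcomes of the probes determine all answers of the oracle.

Conditionally on the past, the $j$-th probe of a coordinate finds its true cell with probability $1/(2d-j+1)$. This is at least $1/(2d)$, so the first phase of a query makes at most $2d$ probes in expectation. The second phase visits at most one cell for each pair $(i,s)$. Hence the total number $N$ of probes satisfies $\E N\le4d(T+1)\le8dT$.

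Suppose $M(\hat x)<-1/2$. For each $i$, choose $s$ with $s\hat x_i\ge0$. The $d$ cells $(i,s,k)$ have value at least $-1/2$, so they are all visited in the last query. Thus each coordinate has either received at least $d$ probes or had its true cell found within its first $d$ probes. There are at most $N/d$ coordinates of the first kind. The expected number of the second kind is at most $\E N/d$, since each such probe succeeds with probability at most $1/d$. By Markov's inequality,
\[
\PP\big(M(\hat x)<-\tfrac12\big)\le\frac{2\,\E N}{d^2}\le\frac{16T}d<\frac12 .
\]
By \eqref{eq:gap} the expected error is at least $1/6$. The function $\frac{L\mu}2f$ is $L$-smooth and has expected error at least $L\mu/12$. It is $r$-stable when $r\le\mu/10$, which holds under the assumption on $T$ if $c$ is small enough.
\end{proof}

By \eqref{eq:q}, the Hessian of $f$ is $O(\mu^{-2})$-Lipschitz. A small constant multiple of $L_2\mu^2f$ therefore has an $L_2$-Lipschitz Hessian, is $L_2\mu$-smooth, and forces error $\Omega(L_2\mu^2)$. This is the claim in Remark~\ref{rem:lip}.

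\subsection{Above the threshold}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $B$ be a $k\times(d+1)$ matrix of independent standard Gaussians, with $k\in\{d,d+1\}$. Let $f_B(x)=\frac12\|B(x,1)\|_2^2$ for $x\in\R^d$. The value and gradient at $x$ are determined by one product with $W=B^\top B$. We compare the two values of $k$.

\paragraph{The two cases are hard to distinguish.}
Take an orthonormal basis whose first vector is the direction of the first query. In this basis, the Bartlett decomposition reads $W=\beta\beta^\top+\diag(0,W')$ with $\beta=(\chi_k,\zeta)$. Here $\chi_k$ is a chi variable with $k$ degrees of freedom, $\zeta$ is a standard Gaussian vector, $W'$ is a Wishart matrix with $k-1$ degrees of freedom, and the three are independent. The first product reveals exactly $\beta$, and later products reduce to products with $W'$.

By induction, the answers to $T+1$ adaptive queries are a function of independent Gaussian vectors and of $\chi_k,\chi_{k-1},\ldots,\chi_{k-T}$. This function does not depend on $k$. With $a=j/2\ge1$, the Hellinger affinity between $\chi_j$ and $\chi_{j+1}$ is
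\[
\frac{\Gamma(a+1/4)}{\sqrt{\Gamma(a)\Gamma(a+1/2)}}\ge e^{-1/(16a)},
\]
because $(\log\Gamma)''\le2/a$ on $[a,\infty)$. All values of $a$ that occur are at least $d/4$. So the total variation distance between the answers for $k=d$ and for $k=d+1$ is at most
\[
\sqrt{1-e^{-(T+1)/(2d)}}\le\sqrt{T/d}<0.04 .
\]

\paragraph{The error.}
For $k=d+1$, the quantity $2\min_xf_B(x)$ is the squared distance from the last column of $B$ to the span of the others. It is distributed as $\chi_1^2$, so $f_B(\hat x)>0.005$ with probability at least $0.92$. This event is determined by the answers. For $k=d$ it therefore has probability at least $0.88$.

For $k=d$, the kernel of $B$ is a uniformly random line. So $f_B$ vanishes at a point distributed as $(\zeta_i/\zeta_{d+1})_{i\le d}$, with independent standard Gaussians $\zeta_i$. With probability at least $0.9$ this point lies in $[-R,R]^d$, where $R=C\sqrt{\log d}$ for an absolute constant $C\ge1$. With probability at least $0.99$ we also have $\|B\|^2\le9d$. In that case $f_B$ is $9d^2$-smooth in $\ell_\infty$, and $\|\nabla f_B(0)\|_1\le9d^{3/2}$.

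All three events hold with probability at least $0.7$. Hence some $9d^2$-smooth quadratic on $[-R,R]^d$ forces expected error at least $0.003$. Rescaling to smoothness $L$ and diameter $D$ gives error $\Omega(LD^2/(d^2\log d))$, as claimed.
\end{proof}

\end{document}
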